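# A Short Proof of the Theorem of the Alternative for Nearly Convexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of the alternative of Huang, Li and Chen under its original hypotheses: the set-valued map $F=(f,g)$ is nearly convexlike, and both the first positive cone and the set $F(D)+Y_+$ have interior points. The main step covers a segment by the successive images of a short subsegment under one homothety. The only result quoted is the separation of a point from an open convex set. The companion theorem for nearly subconvexlike maps follows from the same lemmas.

**Key words:** theorems of the alternative; set-valued maps; near convexity; homothety; linear topological spaces

A theorem of the alternative produces multipliers from the inconsistency of a system of inequalities, and so leads to optimality conditions and duality in vector optimization. In Ref. 3, Li proved such a theorem for subconvexlike set-valued maps. In Ref. 1, Huang, Li and Chen extended a theorem of Illés and Kassay (Ref. 2) to nearly convexlike set-valued maps. Their proof uses six lemmas, and the three that concern interiors of the sets to be separated are referred to Ref. 2. Nearly convex sets go back at least to Green and Gustin (Ref. 4). They were studied further by Aleman (Ref. 5), who also reports supporting hyperplane theorems of Muntean for such sets. Related finite-dimensional theorems of the alternative were given by Frenk and Kassay (Ref. 6).

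In this paper, we simplify the passage from near convexity to convexity, which is where the difficulty lies. The arguments known to us first show that iterating one convex combination generates a dense set of weights in $[0,1]$, and then reach the remaining weights by approximation. We need neither step: a single homothety, with ratio close to $1$, carries a short piece of a segment over all the rest (Lemma 1.2). We also work with $F(D)+Y_+$ itself. This removes the auxiliary set of Ref. 1, the comparison of two interiors, and the discussion of proper separation. The facts about nearly convex sets in Section 1 belong to the classical theory mentioned above, and we do not claim their statements as new. Our contribution is the proof.

## 1 Notations and Preliminaries

Throughout, $D$ is a nonempty set and $Y$ is a real linear topological space with continuous dual $Y^*$. Local convexity is not assumed. A positive cone $Y_+\subset Y$ is a nonempty convex set with $tY_+\subset Y_+$ for all $t>0$, so that $Y_++Y_+\subset Y_+$. For $A\subset Y$, the notation $\langle A,y^*\rangle\geqslant0$ means that $\langle a,y^*\rangle\geqslant0$ for every $a\in A$. The dual cone is $Y_+^*=\{y^*\in Y^*\mid\langle Y_+,y^*\rangle\geqslant0\}$. For $F:D\to2^Y$, put $F(D)=\bigcup_{x\in D}F(x)$.

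**Definition 1.1** A set $A\subset Y$ is *nearly convex* if $\alpha A+(1-\alpha)A\subset A$ for some $\alpha\in(0,1)$.

**Definition 1.2** A map $F:D\to2^Y$ is *nearly convexlike* if there is $\alpha\in(0,1)$ such that, for any $x_1,x_2\in D$, some $z\in D$ satisfies
$$\alpha F(x_1)+(1-\alpha)F(x_2)\subset F(z)+Y_+ .$$

**Lemma 1.1** (Hahn–Banach; see Ref. 7, Chapter II, 3.1) If $U\subset Y$ is nonempty, open and convex, and $0\notin U$, then some $y^*\in Y^*$ is strictly positive on $U$.

**Lemma 1.2** Let $A$ be nearly convex, $a\in A$ and $u\in\operatorname{int}A$. Then $tu+(1-t)a\in\operatorname{int}A$ for all $t\in(0,1]$.

**Proof** Translations preserve near convexity, so we may take $a=0$. For $y\in A$, induction from $0\in A$ gives $(1-\alpha^n)y\in A$ for all $n\geqslant0$, because
$$(1-\alpha^{n+1})y=\alpha(1-\alpha^n)y+(1-\alpha)y .$$
Fix $r=1-\alpha^n\in(0,1)$ so close to $1$ that $su\in\operatorname{int}A$ for all $s\in[r,1]$. The set $r\operatorname{int}A$ is open and contained in $A$, so multiplication by $r$ maps $\operatorname{int}A$ into itself. Every $t\in(0,1]$ equals $r^ks$ for some integer $k\geqslant0$ and some $s\in[r,1]$. Hence $tu=r^k(su)\in\operatorname{int}A$. ∎

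**Lemma 1.3** Let $A$ be nearly convex, with $\operatorname{int}A\neq\varnothing$ and $0\notin\operatorname{int}A$. Then $\langle A,y^*\rangle\geqslant0$ for some nonzero $y^*\in Y^*$.

**Proof** By Lemma 1.2, $\operatorname{int}A$ is convex and, on letting $t\to0$, its closure contains $A$. Apply Lemma 1.1 to $\operatorname{int}A$ and use the continuity of $y^*$. ∎

## 2 Theorems of the Alternative

Let $Y_1,Y_2$ be real linear topological spaces with positive cones $Y_{1+},Y_{2+}$, where $\operatorname{int}Y_{1+}\neq\varnothing$. The cone $Y_{2+}$ may have empty interior. Given $f:D\to2^{Y_1}$ and $g:D\to2^{Y_2}$, set
$$Y=Y_1\times Y_2,\qquad Y_+=Y_{1+}\times Y_{2+},\qquad F(x)=f(x)\times g(x).$$
As usual, $Y_+^*=Y_{1+}^*\times Y_{2+}^*$. The set $\operatorname{int}Y_{1+}$ is stable under multiplication by positive scalars and under addition of elements of $Y_{1+}$, since these operations carry it to open subsets of $Y_{1+}$.

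The two systems to be compared are the following.

**System 1** Find $x_0\in D$ with $-f(x_0)\cap\operatorname{int}Y_{1+}\neq\varnothing$ and $-g(x_0)\cap Y_{2+}\neq\varnothing$.

**System 2** Find a nonzero $y^*=(y_1^*,y_2^*)\in Y_{1+}^*\times Y_{2+}^*$ with
$$\langle p,y_1^*\rangle+\langle q,y_2^*\rangle\geqslant0,\qquad\forall\,x\in D,\ p\in f(x),\ q\in g(x).\tag{1}$$

**Theorem 2.1** (Alternative Theorem; Theorem 2.1 of Ref. 1) Let $F$ be nearly convexlike, and let $\operatorname{int}(F(D)+Y_+)\neq\varnothing$.

1) If System 2 is solvable with $y_1^*\neq0$, then System 1 is not solvable.

2) If System 1 is not solvable, then System 2 is solvable.

**Proof**

1) The functional $y_1^*$ is nonnegative on $Y_{1+}$. Being linear and nonzero, it has no local minimum, so it is strictly positive on $\operatorname{int}Y_{1+}$. Thus $-p\in\operatorname{int}Y_{1+}$ and $-q\in Y_{2+}$ imply $\langle p,y_1^*\rangle+\langle q,y_2^*\rangle<0$. By (1), no such pair $(p,q)$ lies in $F(D)$.

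2) Put $A=F(D)+Y_+$. This set is nearly convex, since by Definition 1.2
$$\alpha A+(1-\alpha)A\subset\alpha F(D)+(1-\alpha)F(D)+Y_+\subset F(D)+Y_++Y_+\subset A .$$

Suppose that $0\in\operatorname{int}A$. Take $e\in\operatorname{int}Y_{1+}$, scaled so that $(-e,0)\in A$. Write $(-e,0)=(p,q)+(k_1,k_2)$ with $(p,q)\in F(x_0)$, $x_0\in D$ and $(k_1,k_2)\in Y_+$. Then $-p=e+k_1\in\operatorname{int}Y_{1+}$ and $-q=k_2\in Y_{2+}$. So $x_0$ solves System 1, contrary to the assumption.

Hence $0\notin\operatorname{int}A$, and Lemma 1.3 gives a nonzero $y^*\in Y^*$ with
$$\langle w,y^*\rangle+t\langle k,y^*\rangle\geqslant0,\qquad\forall\,w\in F(D),\ k\in Y_+,\ t>0.\tag{2}$$
Here $F(D)\neq\varnothing$, because $A\neq\varnothing$. Letting $t\to\infty$ gives $y^*\in Y_+^*$, and letting $t\to0$ gives (1). ∎

This completes the proof of the main theorem. We now apply Lemma 1.3 to the second theorem of Ref. 1, which is stated there without proof.

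**Definition 2.1** A map $f:D\to2^{Y_1}$ is *nearly subconvexlike* if there are $e\in\operatorname{int}Y_{1+}$ and $\alpha\in(0,1)$ such that, for any $x_1,x_2\in D$ and $\varepsilon>0$, some $z\in D$ satisfies
$$\varepsilon e+\alpha f(x_1)+(1-\alpha)f(x_2)\subset f(z)+Y_{1+}.$$

**Theorem 2.2** (Theorem 2.2 of Ref. 1) Let $f$ be nearly subconvexlike, and let $\operatorname{int}(f(D)+Y_{1+})\neq\varnothing$. Then one and only one of the following holds:

1) $-f(x_0)\cap\operatorname{int}Y_{1+}\neq\varnothing$ for some $x_0\in D$;

2) $\langle f(D),y_1^*\rangle\geqslant0$ for some nonzero $y_1^*\in Y_{1+}^*$.

**Proof** The statements exclude each other because, as shown above, a nonzero element of $Y_{1+}^*$ is strictly positive on $\operatorname{int}Y_{1+}$.

Suppose that 1) fails. Then the nonempty open set $A=f(D)+\operatorname{int}Y_{1+}$ does not contain $0$. Let $p_1,p_2\in f(D)$ and $k_1,k_2\in\operatorname{int}Y_{1+}$. The point $k_0=\alpha k_1+(1-\alpha)k_2$ lies in $\operatorname{int}Y_{1+}$, and so does $k_0-\varepsilon e$ for small $\varepsilon>0$. Therefore
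$$\begin{aligned}\alpha(p_1+k_1)+(1-\alpha)(p_2+k_2)&=\big(\varepsilon e+\alpha p_1+(1-\alpha)p_2\big)+(k_0-\varepsilon e)\\&\in f(D)+Y_{1+}+\operatorname{int}Y_{1+}\subset A .\end{aligned}$$
Thus $A$ is nearly convex, and Lemma 1.3 gives a nonzero $y_1^*\in Y_1^*$ with
$$\langle p+tk+se,\,y_1^*\rangle\geqslant0,\qquad\forall\,p\in f(D),\ k\in Y_{1+},\ s,t>0 .$$
Let $s\to0$. As in (2), the limits $t\to\infty$ and $t\to0$ now give statement 2). ∎
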